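\documentclass[12pt,letterpaper]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\stmt}[1]{\par\medskip\noindent\textbf{#1}\\*}

\title{Fourth-Order Partial Identification with Multiple Nonlinear Measurements of a Latent Regressor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the slope on a latent regressor that is recorded by $S$ noisy sources, each with its own unknown nonlinear response. Ogut and Yin (2026) fix the latent scale by making the average response linear. They confine the slope to an interval of width $O(B^2)$, up to an $O(B^3)$ remainder, where $B$ bounds relative curvature. We show that both terms can be removed. A generalized eigenvalue of the observed covariances gives a closed-form interval with no remainder and relative width $O(B^4S^{-7})$. It requires only three sources and uncorrelated errors. More generally, the width is $O(K^2S^{-7})$ when $K$ bounds the root mean square of the relative third derivatives. This rate is optimal in both $K$ and $S$, even for procedures that use the entire distribution of the data. Polynomial responses of degree below $S$ give point identification. If the scale restriction is dropped, the earlier interval can be halved and, in the worst case, shortened no further. A joint form of the mean-independence assumption then restores the fourth order. The associated confidence sets have uniform asymptotic coverage at fixed curvature.
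\end{abstract}

\section{Introduction}

Studies of artificial intelligence and employment depend on occupational exposure scores, and several such scores are in use. Different scores lead to different regression coefficients. Noise explains part of the disagreement. Another part arises because each score may respond to the underlying exposure in its own nonlinear way. Instrumenting one score with another deals with the noise but leaves a bias from the nonlinearity.

Ogut and Yin (2026), henceforth OY, give a model for this problem. Each of $S\geq4$ sources reports a smooth function of the latent regressor plus an error. Relative to slope, second derivatives at the origin are bounded by $B$ and third derivatives by $CB^2$. The latent scale is the one on which the average measurement function is linear. OY divide the sources into two groups and combine three covariances into a symmetric estimand. Their Theorem 1 places the structural coefficient within relative distance
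\[
\Delta_{OY}=\tfrac18B^2(\kappa_4-1-\kappa_3^2)
\]
of that estimand, up to an $O(B^3)$ remainder. Here $\kappa_3$ and $\kappa_4$ are moments of the latent regressor. To our knowledge this is the best bound available for the model.

This paper asks how much of that interval reflects a real lack of identification. Our main result is that its leading term and its remainder can both be avoided. A split of the sources is a contrast with entries zero and one. Allowing real entries and minimizing over them turns the symmetric estimand into a generalized eigenvalue, which we call the spectral estimand. With three sources, some contrast cancels the quadratic parts of the measurement functions. Each further source allows one more component to be cancelled, and the minimization finds the best contrast without knowledge of those functions. The resulting interval has relative width $O(B^4S^{-7})$. Its validity involves no expansion, no bound on second derivatives, and no homoskedasticity.

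The second result shows that the fourth order is the limit. We construct two structures that satisfy the hypotheses of OY's theorem and their scale restriction, generate the same distribution of all observables, and have coefficients that differ at order $B^4$. When the third-derivative bound is imposed in root mean square across sources, which is all our upper bound uses, the construction also matches the factor $S^{-7}$.

The scale restriction is part of OY's model, but their Theorem 1 does not use it, whereas our main result does. We therefore also settle what happens without it. The shortest possible worst-case relative length is then $\Delta_{OY}+O(B^3)$, half the length of their interval. If their two mean-independence conditions hold jointly rather than separately, a different closed-form estimand has error $O(B^4)$ with no scale restriction, under a higher moment condition.

After OY, the closest antecedents are the lower bounds to test reliability of Guttman (1945), Jackson and Agunwamba (1977), and Bentler and Woodward (1980). That work optimizes over splits of a test, or exploits positive semidefiniteness of the covariance matrix of true scores. The one-sided inequality for our estimand is of the same kind. Our contributions are the closed form for this model, the bound on the remaining gap, and the matching impossibility results.

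Section 2 sets out the model. Section 3 contains the identification results and Section 4 the confidence sets. Section 5 concludes, and Appendix A gives the proofs.

\section{The Measurement Model}

\subsection{Setup}

The analyst observes an outcome $Y$ and measurements $M=(M_1,\ldots,M_S)$, with $S\geq3$, generated by
\begin{equation}
Y=\beta E+\varepsilon,\qquad M_s=\mu_s(E)+U_s. \label{eq:model}
\end{equation}
The scalar $E$ is latent. The unknown functions $\mu_s$ are defined on an interval $I$ containing its support. As in OY, controls are taken to have been partialled out, and we suppress them. The variables $Y$ and $M_s$ have finite variances. Write
\[
\sigma_{Ys}=\Cov(Y,M_s),\qquad \sigma_{st}=\Cov(M_s,M_t),\qquad \ell_s=\Cov(E,\mu_s(E)).
\]
The inner product and norm of $L^2$ are denoted by $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. Let $\kappa_j=\Ex[E^j]$. Let $p_m(E)$ be the residual from projecting $E^m$ on polynomials of lower degree, and let $\nu_m=\|p_m(E)\|^2$. Then $\nu_2=\kappa_4-1-\kappa_3^2$ and $\nu_3\leq\kappa_6$.

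\subsection{Assumptions}

\stmt{Assumption 1. Latent moments.}
$\Ex[E]=0$, $\Var(E)=1$, and $\kappa_8<\infty$.

\stmt{Assumption 2. Uncorrelated errors.}
$\Ex[\varepsilon\mid E]=\Ex[U_s\mid E]=0$ and $\Ex[U_s\varepsilon]=\Ex[U_sU_t]=0$ for all $s\neq t$.

\stmt{Assumption 3. Smooth and positively related sources.}
Each $\mu_s$ belongs to $C^3(I)$, each $\ell_s$ is positive, and $\sigma_{st}>0$ for $s\neq t$. Set $\ell=\sum_s\ell_s$ and $w_s=\ell_s/\ell$.

\stmt{Assumption 4. Relative third derivatives.}
For every $x\in I$,
\[
\sum_sw_s\bigl(\mu_s'''(x)/\ell_s\bigr)^2\leq K^2.
\]

\stmt{Assumption 5. Consensus scale.}
The function $S^{-1}\sum_s\mu_s$ is affine.

\subsection{Discussion of the assumptions}

We refer to the population hypotheses of Theorem 1 in OY as the \emph{OY conditions}. They consist of Assumption 1 and two further groups of restrictions. First, the $U_s$ have finite fourth moments and
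\begin{equation}
\Ex[\varepsilon\mid E]=\Ex[U_s\mid E,U_{-s}]=\Ex[U_s\mid E,\varepsilon]=0,\qquad \Ex[U_s^2\mid E]\ \text{is constant}, \label{eq:oyerr}
\end{equation}
where $U_{-s}$ collects the errors of the other sources. Second, each $\mu_s$ is monotone and $C^3$, and with $c_s=\mu_s'(0)$ and $\gamma_s=\mu_s''(0)$,
\begin{equation}
c_s>0,\qquad|\gamma_s|\leq Bc_s,\qquad\sup_I|\mu_s'''|\leq CB^2c_s. \label{eq:oycurv}
\end{equation}

The OY conditions imply Assumptions 1 through 4. Assumption 2 follows from \eqref{eq:oyerr}. For Assumption 3, let $E'$ be an independent copy of $E$ and use
\[
2\Cov(f(E),g(E))=\Ex[(f(E)-f(E'))(g(E)-g(E'))].
\]
If $f$ and $g$ are each a measurement function or the identity, the product is nonnegative, and it is positive on the event $E>0>E'$. Assumption 4 holds with $K=CB^2\max_s(c_s/\ell_s)$. The remainder $R_s$ in the quadratic Taylor expansion of $\mu_s$ at zero satisfies $|R_s(x)|\leq CB^2c_s|x|^3/6$, so
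\begin{equation}
\ell_s=c_s+\tfrac12\gamma_s\kappa_3+\Ex[ER_s(E)]\geq\rho c_s,\qquad \rho=1-\tfrac12B|\kappa_3|-\tfrac16CB^2\kappa_4. \label{eq:rho}
\end{equation}
When $\rho>0$, one may therefore take $K=CB^2/\rho$.

Assumption 5 is the normalization adopted in Section 2.3 of OY. Because \eqref{eq:model} makes the outcome linear on the same scale, it restricts the model, and it refers to the units in which the sources are averaged. Section 3.5 removes it.

\section{Identification}

Section 3.1 defines the spectral estimand and computes it exactly. Section 3.2 states the main bound, and Section 3.3 specializes it to a Gaussian regressor. Section 3.4 establishes optimality, and Section 3.5 drops the consensus scale. The last two subsections discuss related work and limitations.

\subsection{Population limits}

For a nonconstant $v\in\mathbb R^S$, define
\begin{equation}
Q(v)=\frac{\sum_{s<t}\sigma_{Ys}\sigma_{Yt}(v_s-v_t)^2}{\sum_{s<t}\sigma_{st}(v_s-v_t)^2},\qquad
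\beta_{sp}=\sign(\sigma_{Y1})\,\min_vQ(v)^{1/2}. \label{eq:sp}
\end{equation}
If $v$ is the indicator of a group of sources, $Q(v)$ is exactly the square of OY's estimand $\beta_{sym}$ for the corresponding split. The numerator and denominator are quadratic forms of weighted graph Laplacians. Thus $\beta_{sp}^2$ is the smallest generalized eigenvalue of a pair of $(S-1)\times(S-1)$ matrices.

Define the nonlinear part of source $s$, and its weighted average, by
\[
r_s=\frac{\mu_s(E)-\Ex[\mu_s(E)]}{\ell_s}-E,\qquad\bar r=\sum_sw_sr_s.
\]
Each $r_s$ is orthogonal to $1$ and $E$. Let
\begin{equation}
\lambda=\min\Bigl\{\Bigl\|\sum_sw_sv_sr_s\Bigr\|^2:\ \sum_sw_sv_s=0,\ \sum_sw_sv_s^2=1\Bigr\}. \label{eq:lambda}
\end{equation}

\stmt{Proposition 1. Exact value of the spectral estimand.}
Under Assumptions 1 through 3,
\[
\beta=\beta_{sp}\sqrt{1-\lambda+\zeta}\qquad\text{for some }\zeta\text{ with }|\zeta|\leq\max_s|\langle r_s,\bar r\rangle|.
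\]
If Assumption 5 also holds, then $0\leq\lambda<1$ and $\beta=\beta_{sp}\sqrt{1-\lambda}$.

\medskip
The error is governed by the least nonlinear contrast of the sources. It can vanish even when every source is strongly nonlinear.

\subsection{The identified set}

\stmt{Theorem 1. Spectral partial identification.}
Let $S\geq3$. Under Assumptions 1 through 5, $\beta$ has the sign of $\beta_{sp}$, and for every split of the sources
\begin{equation}
|\beta_{sp}|\sqrt{\max(1-\Delta,0)}\ \leq\ |\beta|\ \leq\ |\beta_{sp}|\ \leq\ |\beta_{sym}|, \label{eq:main}
\end{equation}
where, for an absolute constant $A$,
\begin{equation}
\Delta=K^2\min\left\{\frac{\nu_3}{36(S-2)},\ \frac{A\,\kappa_8^{3/4}}{S^7}\right\}. \label{eq:delta}
\end{equation}
In particular, under the OY conditions and Assumption 5, and with $\rho>0$,
\[
|\beta-\beta_{sp}|\leq|\beta_{sp}|\,\frac{C^2B^4}{\rho^2}\min\left\{\frac{\nu_3}{36(S-2)},\ \frac{A\,\kappa_8^{3/4}}{S^7}\right\}.
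\]

The whole interval is of smaller order than the remainder in OY's theorem. Moreover, \eqref{eq:main} shows that $\beta_{sp}$ is at least as close to $\beta$ as $\beta_{sym}$ in every structure and for every split. The first term in \eqref{eq:delta} is the useful one when there are few sources. The second gives the rate in $S$, with a large constant that we have not tried to reduce.

Two variants follow from the proof. First, one may weaken Assumption 5 to $\sum_s\gamma_s=0$. Under the OY conditions this gives $\beta=\beta_{sp}(1+O(B^3))$, so the second-order term still disappears. Second, the bound $|\beta|\leq|\beta_{sp}|$ does not involve $K$. An analyst who does not wish to specify $K$ can use
\begin{equation}
\max_s\frac{\sigma_{Ys}\sum_t\sigma_{Yt}}{\Cov(M_s,\sum_tM_t)}\ \leq\ \beta^2\ \leq\ \beta_{sp}^2. \label{eq:free}
\end{equation}

Additional smoothness narrows the interval further.

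\stmt{Corollary 1. Higher derivatives and point identification.}
Let Assumptions 1 through 3 and 5 hold, and let $2\leq m\leq S$. Suppose that $\kappa_{2m}<\infty$, that $\mu_s\in C^m(I)$, and that $\sum_sw_s(\mu_s^{(m)}/\ell_s)^2\leq K_m^2$ on $I$. Then \eqref{eq:main} holds with
\[
\Delta=\frac{K_m^2\,\nu_m}{(m!)^2(S+1-m)}.
\]
If instead every $\mu_s$ is a polynomial of degree at most $S-1$, then $\beta=\beta_{sp}$.

\medskip
Three sources therefore point identify $\beta$ in the quadratic model, whatever the size of the curvatures permitted by Assumption 3.

\subsection{Gaussian benchmark}

\stmt{Corollary 2. Gaussian latent regressor.}
Under Assumptions 1 through 5 with $E\sim N(0,1)$, the bounds \eqref{eq:main} hold with
\[
\Delta=\frac{4K^2}{(S+1)S(S-1)(S-2)}.
\]

For example, let $S=5$, $B=0.4$, and $C=1$, so that $\rho=0.92$. The OY interval has relative length 8 percent before its remainder is counted. The interval in Corollary 2 has relative length 0.017 percent.

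\subsection{Optimality}

The sharpness statement in OY describes the possible errors of their estimand. We use a criterion that applies to every procedure. A structure consists of $\beta$, the functions $\mu_s$, and the law of $(E,\varepsilon,U_1,\ldots,U_S)$. Two structures are observationally equivalent if they generate the same law of $(Y,M)$. For a class $\mathcal C$ of structures, let
\[
W(\mathcal C)=\sup\bigl(1-\beta_1^2/\beta_0^2\bigr),
\]
where the supremum runs over observationally equivalent pairs in $\mathcal C$ with coefficients $\beta_0\neq0$ and $\beta_1$. This is the worst-case relative width of the sharp identified set for $\beta^2$.

We also consider the joint version of the mean-independence restrictions in \eqref{eq:oyerr},
\begin{equation}
\Ex[U_s\mid E,\varepsilon,U_{-s}]=0\qquad\text{for all }s. \label{eq:joint}
\end{equation}

\stmt{Theorem 2. Worst-case width of the sharp identified set.}
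Fix $\bar\kappa>105$ and consider structures with $\kappa_8\leq\bar\kappa$. There are positive constants $A_0$ and $A_1$, depending only on $\bar\kappa$, such that the following hold for all $S\geq3$.
\begin{enumerate}
\item[(a)] Let $\mathcal C_K$ be the class defined by Assumptions 1 through 5. For $0<K\leq1$,
\[
A_0K^2S^{-7}\leq W(\mathcal C_K)\leq A_1K^2S^{-7}.
\]
This remains true if the class is also required to satisfy \eqref{eq:oyerr} and to have strictly increasing $\mu_s$.
\item[(b)] Let $\mathcal C_B$ be the class defined by the OY conditions, with $C>0$, and Assumption 5. For $B$ below a threshold that depends only on $C$ and $\bar\kappa$,
\[
A_0C^2B^4S^{-8}\leq W(\mathcal C_B)\leq A_1C^2B^4S^{-7}.
\]
\item[(c)] If \eqref{eq:joint} is added to $\mathcal C_B$, the width for the same range of $B$ is still at least $A_2C^2B^4$, where $A_2>0$ depends only on $S$ and $\bar\kappa$.
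\end{enumerate}

The number 105 is the eighth moment of the standard normal distribution. Part (a) shows that no feature of the distribution beyond the covariances can improve the rate in Theorem 1. Parts (b) and (c) show that four is the exact exponent of $B$ for every $S\geq3$.

\subsection{Identification without the consensus scale}

Without Assumption 5, the sources may share a common curvature relative to the scale on which the outcome is linear. We use two further estimands. The first is
\[
\beta_{pair}=\sign(\sigma_{Y1})\min_{s<t}\left(\frac{\sigma_{Ys}\sigma_{Yt}}{\sigma_{st}}\right)^{1/2}.
\]
For the second, take $S\geq4$, center the measurements, and put $\Phi=(M_1,\,M_1M_2)'$ and $\Psi=(M_3,\,M_3M_4)'$. Define
\[
\beta_{prod}=\sign(\sigma_{Y1})\bigl\{\Cov(Y,\Psi')\Cov(\Phi,\Psi')^{-1}\Cov(\Phi,Y)\bigr\}^{1/2}.
\]

\stmt{Theorem 3. Bounds without a scale restriction.}
Let the OY conditions hold, with $S\geq3$, $\rho>0$, and $\beta\neq0$.
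\begin{enumerate}
\item[(a)] The estimand $\beta_{pair}$ has the sign of $\beta$, and
\[
1-\frac{C^2B^4\kappa_6}{36\rho^2}\ \leq\ \frac{\beta^2}{\beta_{pair}^2}\ \leq\ 1+\frac{\bigl(3B\sqrt{\nu_2}+CB^2\sqrt{\kappa_6}\bigr)^2}{36\rho^2}.
\]
Hence $1-O(B^4)\leq\beta/\beta_{pair}\leq1+\Delta_{OY}+O(B^3)$.
\item[(b)] The leading constant in (a) is optimal. For each bounded latent law satisfying Assumption 1 and all small $B$, there are two observationally equivalent structures satisfying the OY conditions, one of them with that latent law, whose coefficients have ratio $1+\Delta_{OY}+O(B^3)$.
\item[(c)] Suppose also that \eqref{eq:joint} holds, $S\geq4$, $\kappa_{12}<\infty$, and $\nu_2>0$. Then $\beta_{prod}$ is well defined for small $B$, and $\beta_{prod}=\beta(1+O(B^4))$. The constants depend only on $C$, an upper bound on $\kappa_{12}$, and a lower bound on $\nu_2$.
\end{enumerate}

The excluded case $\beta=0$ is identified, since it is equivalent to $\sigma_{Y1}=0$. Part (a) halves the OY interval under the hypotheses of their theorem and nothing more. The order in part (c) is optimal by Theorem 2(c). Thus either the consensus scale or joint mean independence brings the width down to fourth order, while part (b) shows that some such condition is needed.

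\subsection{Relation to existing identification frameworks}

The symmetric ratio of covariances, and the cancellation of loadings within it, are due to OY. Choosing the best split goes back to Guttman (1945). Jackson and Agunwamba (1977) pass from splits to a positive semidefiniteness constraint, which leads to a trace minimization over the unknown error variances. Here the outcome covariances and Assumption 5 leave a single unknown scale, so an eigenvalue suffices. Relaxing a partition to a real vector in a Laplacian form is the standard device of spectral graph theory (Fiedler, 1973).

Several tools in the proofs are classical. We bound an eigenvalue by finite-dimensional approximation, as in the theory of $n$-widths (Pinkus, 1985), and treat unbounded regressors with a quantization bound in the manner of Pierce (1970). The lower bound uses the discrete laws with lognormal moments of Leipnik (1981). The estimand $\beta_{prod}$ combines products of measurements, as used for polynomial errors-in-variables models by Hausman, Newey, Ichimura, and Powell (1991), with a matrix inversion familiar from proxy methods (Miao, Geng, and Tchetgen Tchetgen, 2018).

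Hu and Schennach (2008) and Hu (2025) obtain point identification of nonlinear measurement models from conditional independence together with injectivity or rank conditions. Those restrictions are not imposed here, and Theorem 2 shows that point identification fails under the present ones. Egami and Shin (2026) and Chen, Rambachan, and Tamer (2026) study repeated machine-generated reports of a discrete label. The former rely on conditional independence and the latter on external calibration.

\subsection{Scope of the results}

Our optimality statements concern the worst case. We do not claim that \eqref{eq:main} is the sharp identified set at every distribution. The structures in Theorem 2 have discrete regressors and measurement errors whose variances may be large and depend on $S$. Under the source-by-source bound \eqref{eq:oycurv}, the upper and lower bounds agree in $B$ but differ by one power of $S$.

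The constant $K$ must be supplied by the analyst, as $C$ must be if the remainder in OY's theorem is to be bounded. The proof of Theorem 2 shows why: a structure with nonzero third derivatives can be observationally equivalent to a linear one. Finally, all the bounds rely on uncorrelated source errors. Since $\beta_{sp}$ optimizes over contrasts, a correlation within a single pair of sources can move it.

\section{Estimation and Inference}

The estimator $\hat\beta_{sp}$ replaces the covariances in \eqref{eq:sp} with sample covariances from $n$ independent and identically distributed observations. The relevant eigenvalue is repeated in the linear model, so the delta method is not generally available. We instead project a confidence region for the covariances.

Let $\sigma$ collect the $p=S(S+1)/2$ covariances $\sigma_{Ys}$ and $\sigma_{st}$, $s<t$. Let $\omega_j^2$ be the variance of the product of centered variables whose mean is $\sigma_j$, and let $\hat\omega_j^2$ be its sample analogue. Call a vector $\sigma'$ admissible if all $\sigma'_{st}$ are positive and the $\sigma'_{Ys}$ are all positive, all negative, or all zero. For a chosen $\bar\Delta\in[0,1)$, and with $z$ the $1-\alpha/(2p)$ standard normal quantile, define
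\[
C_n=\Bigl\{\beta_{sp}(\sigma')\sqrt{1-\lambda'}:\ 0\leq\lambda'\leq\bar\Delta,\ \ \sigma'\text{ admissible},\ \ |\sigma_j'-\hat\sigma_j|\leq z\hat\omega_j/\sqrt n\text{ for all }j\Bigr\}.
\]
The magnitude of $\beta_{sp}$ increases in each $|\sigma_{Ys}|$ and decreases in each $\sigma_{st}$. When the whole box is admissible, the endpoints of $C_n$ therefore require only two eigenvalue calculations.

\stmt{Theorem 4. Uniform coverage at fixed curvature.}
Fix $S\geq3$, $\eta>0$, and a nonnegative sequence $\xi_n=o(n^{-1/2})$. Let $\mathcal P_n$ contain the structures that satisfy Assumptions 1 through 5 with $\Delta\leq\bar\Delta+\xi_n$, with all $\omega_j\geq\eta$, and with the sixth central moments of $Y$ and the $M_s$ at most $1/\eta$. Then
\[
\liminf_{n\to\infty}\ \inf_{P\in\mathcal P_n}P\{\beta\in C_n\}\geq1-\alpha.
\]
Uniformly over the members of $\mathcal P_n$ with all $\ell_s,\sigma_{st}\geq\eta$, the diameter of $C_n$ is at most $\bar\Delta|\beta_{sp}|+O_p(n^{-1/2})$.

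\medskip
The coverage theorem in OY requires $\sqrt nB_n^3\to0$, a unique most curved source, and $|\beta|$ bounded away from zero. Theorem 4 needs none of these, although projection makes it conservative. Under the OY conditions with bounded $\kappa_8$, the choice $\bar\Delta=0$ is valid whenever $\sqrt nB_n^4\to0$. That choice requires no estimate of curvature or of latent moments.

\section{Conclusion}

In the consensus-scale model of Ogut and Yin, nonlinear measurement limits identification only at fourth order in the curvature bound. An eigenvalue of the observed covariances attains this order with three sources, and its worst-case error falls as the seventh power of the number of sources. The larger second-order error of the symmetric estimand comes from reducing the sources to two averages. A second-order loss is unavoidable when the analyst gives up both the consensus scale and joint mean independence, and in that case it is half as large as previously stated.

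\section*{References}
{\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Bentler, Peter M., and J. Arthur Woodward. 1980. ``Inequalities among Lower Bounds to Reliability: With Applications to Test Construction and Factor Analysis.'' \emph{Psychometrika} 45: 249--267.

Chen, Xiaohong, Ashesh Rambachan, and Elie Tamer. 2026. ``Partial Identification from LLM Prompts.'' arXiv:2606.15031.

Egami, Naoki, and Sooahn Shin. 2026. ``Debiased Inference for AI-Generated Data without Gold-Standard Labels: Identification via Multiple Imperfect Measurements.'' arXiv:2608.18294.

Fiedler, Miroslav. 1973. ``Algebraic Connectivity of Graphs.'' \emph{Czechoslovak Mathematical Journal} 23: 298--305.

Guttman, Louis. 1945. ``A Basis for Analyzing Test-Retest Reliability.'' \emph{Psychometrika} 10: 255--282.

Hausman, Jerry A., Whitney K. Newey, Hidehiko Ichimura, and James L. Powell. 1991. ``Identification and Estimation of Polynomial Errors-in-Variables Models.'' \emph{Journal of Econometrics} 50: 273--295.

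Hu, Yingyao. 2025. ``Identification of Multivariate Measurement Error Models.'' arXiv:2512.02970.

Hu, Yingyao, and Susanne M. Schennach. 2008. ``Instrumental Variable Treatment of Nonclassical Measurement Error Models.'' \emph{Econometrica} 76: 195--216.

Jackson, Paul H., and Christian C. Agunwamba. 1977. ``Lower Bounds for the Reliability of the Total Score on a Test Composed of Non-Homogeneous Items: I.'' \emph{Psychometrika} 42: 567--578.

Leipnik, Roy. 1981. ``The Lognormal Distribution and Strong Nonuniqueness of the Moment Problem.'' \emph{Teoriya Veroyatnostei i ee Primeneniya} 26: 863--865.

Miao, Wang, Zhi Geng, and Eric J. Tchetgen Tchetgen. 2018. ``Identifying Causal Effects with Proxy Variables of an Unmeasured Confounder.'' \emph{Biometrika} 105: 987--993.

Ogut, Burhan, and Michelle Yin. 2026. ``Partial Identification with Multiple Nonlinear Measurements of a Latent Regressor.'' arXiv:2607.12219.

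Pierce, John N. 1970. ``Asymptotic Quantizing Error for Unbounded Random Variables.'' \emph{IEEE Transactions on Information Theory} 16: 81--83.

Pinkus, Allan. 1985. \emph{$n$-Widths in Approximation Theory}. Berlin: Springer.

Richter, Hans. 1957. ``Parameterfreie Absch\"atzung und Realisierung von Erwartungswerten.'' \emph{Bl\"atter der Deutschen Gesellschaft f\"ur Versicherungsmathematik} 3: 147--162.
\par}

\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{Appendix \Alph{section}.}
\renewcommand{\thesubsection}{\Alph{section}.\arabic{subsection}}
\renewcommand{\theequation}{\Alph{section}.\arabic{equation}}

\section{Proofs}

Give $\mathbb R^S$ the inner product $\langle u,v\rangle_w=\sum_sw_su_sv_s$, with norm $|\cdot|_w$. Let $\mathcal V$ be the orthogonal complement of the vector of ones $\mathbf 1$. Write $Tv=\sum_sw_sv_sr_s$ and $f=(\mu_s/\ell_s)_{s\leq S}$. Then $\lambda$ is the minimum of $\|Tv\|^2$ over unit vectors of $\mathcal V$, and Assumption 4 reads $|f'''|_w\leq K$.

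\subsection{Proof of Proposition 1}

Assumption 2 gives
\begin{equation}
\sigma_{Ys}=\beta\ell_s,\qquad\sigma_{st}=\ell_s\ell_t\bigl(1+\langle r_s,r_t\rangle\bigr)\quad(s\neq t). \label{eq:cov}
\end{equation}
The ratio $Q(v)$ is unchanged by shifting or rescaling $v$, so we may take $v$ to be a unit vector of $\mathcal V$. Every symmetric matrix $(a_{st})$ satisfies
\[
\sum_{s<t}a_{st}(v_s-v_t)^2=\sum_sv_s^2\sum_ta_{st}-\sum_{s,t}a_{st}v_sv_t,
\]
and the left side does not involve the diagonal. Taking $a_{st}=\beta^2\ell^2w_sw_t$ shows that the numerator of $Q(v)$ is $\beta^2\ell^2$. Taking $a_{st}=\ell^2w_sw_t(1+\langle r_s,r_t\rangle)$ shows that the denominator is $\ell^2D(v)$, where
\[
D(v)=1+\sum_sw_sv_s^2\langle r_s,\bar r\rangle-\|Tv\|^2.
\]
Assumption 3 gives $D(v)>0$, and $\sigma_{Y1}$ has the sign of $\beta$. Hence $\beta=\beta_{sp}\{\max_vD(v)\}^{1/2}$. The middle term of $D(v)$ is at most $\max_s|\langle r_s,\bar r\rangle|$ in absolute value, which proves the first claim. Under Assumption 5, $\bar r$ is both affine in $E$ and orthogonal to $1$ and $E$. Thus $\bar r=0$ and $\max_vD(v)=1-\lambda>0$. \hfill$\square$

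\subsection{An approximation lemma}

\stmt{Lemma A.1.}
Let Assumptions 1 through 3 hold. Let $\mathcal H$ be a subspace of $L^2$ of dimension $d\leq S$ that contains $1$ and $E$. For any random vector $g$ with components in $\mathcal H$,
\[
\lambda\leq\frac{\Ex|f(E)-g|_w^2}{S+1-d}.
\]

\noindent\textbf{Proof.} Let $\Pi$ be the orthogonal projection on $\mathcal H$, and let $e_s=r_s-\Pi r_s$. Since $f_s(E)-r_s\in\mathcal H$, we have $\|e_s\|\leq\|f_s(E)-g_s\|$. The map $\Pi T$ takes values in the orthogonal complement of $\{1,E\}$ within $\mathcal H$, which has dimension $d-2$. Its kernel in $\mathcal V$ therefore contains $k=S+1-d$ orthonormal vectors $v^1,\ldots,v^k$. For each of them $Tv^j=\langle v^j,e\rangle_w$. Bessel's inequality in $\mathbb R^S$ gives
\[
k\lambda\leq\sum_j\|Tv^j\|^2=\Ex\sum_j\langle v^j,e\rangle_w^2\leq\Ex|e|_w^2\leq\Ex|f(E)-g|_w^2.\tag*{$\square$}
\]

\subsection{Proofs of Theorem 1 and Corollary 1}

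The inequality $|\beta_{sp}|\leq|\beta_{sym}|$ holds because the minimum in \eqref{eq:sp} includes the indicator vectors. By Proposition 1, it remains to prove $\lambda\leq\Delta$.

\emph{Polynomial approximation.} Let $2\leq m\leq S$, and let $\mathcal H$ consist of the polynomials in $E$ of degree below $m$. If $\nu_m=0$, then $E$ takes at most $m$ values, every $f_s(E)$ lies in $\mathcal H$, and $\lambda=0$. Otherwise the orthogonal polynomial $p_m$ has $m$ distinct zeros $x_1,\ldots,x_m$ in the convex hull of the support of $E$. Let $g$ be the vector of polynomials of degree below $m$ that interpolates $f$ at those zeros. Then
\[
f(x)-g(x)=f[x_1,\ldots,x_m,x]\,p_m(x).
\]
By the Hermite--Genocchi formula, the divided difference is the integral of $f^{(m)}$ against a positive measure on $I$ of mass $1/m!$. Hence $\Ex|f(E)-g(E)|_w^2\leq K_m^2\nu_m/(m!)^2$. Lemma A.1 gives the bound in Corollary 1. The case $m=3$ is the first term of \eqref{eq:delta}.

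If all the $\mu_s$ are polynomials of degree at most $S-1$, apply Lemma A.1 with $g=f(E)$ and with $\mathcal H$ spanned by $1$, $E$, and the $f_s(E)$. This gives $\lambda=0$.

\emph{Piecewise approximation.} Let $b=\kappa_8^{1/8}$, $J=\lceil S/12\rceil$, and
\[
G(x)=1-(1+|x|/b)^{-1/3}\in[0,1).
\]
For $x\in I$, let $q(x)$ be the point between $0$ and $x$ at which $G$ equals $\lfloor JG(x)\rfloor/J$. The function $q$ takes at most $2J-1$ values, all in $I$. Between $q(x)$ and $x$ we have $|G'|\geq(3b)^{-1}(1+|x|/b)^{-4/3}$. Therefore
\[
|x-q(x)|\leq\frac{3b}{J}\Bigl(1+\frac{|x|}{b}\Bigr)^{4/3},\qquad\Ex|E-q(E)|^6\leq2^8\Bigl(\frac{3b}{J}\Bigr)^6,
\]
where the second bound uses Minkowski's inequality in $L^8$.

Let $\mathcal H$ consist of the functions of $E$ that are quadratic on each level set of $q$, so that $d\leq6J-3$. If $S\leq12$, then $S+1-d\geq S-2\geq S/3$. If $S\geq13$, then $6J\leq(S+11)/2$ and $S+1-d\geq(S-3)/2\geq S/3$. Let $g(x)$ be the quadratic Taylor polynomial of $f$ at $q(x)$, evaluated at $x$. The integral form of the remainder gives $|f(x)-g(x)|_w\leq K|x-q(x)|^3/6$. By Lemma A.1,
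\[
\lambda\leq\frac3S\cdot\frac{K^2}{36}\cdot2^8\Bigl(\frac{36b}{S}\Bigr)^6.
\]
This is the second term of \eqref{eq:delta}, with $A=3\cdot2^8\cdot36^5$. The last display of Theorem 1 follows from $K=CB^2/\rho$ and $1-\sqrt{1-\lambda}\leq\lambda$.

\emph{The two variants.} The bound on $\lambda$ did not use Assumption 5. Under the OY conditions, Taylor's formula and \eqref{eq:rho} give
\begin{equation}
\|r_s\|\leq\rho^{-1}\bigl(\tfrac12B\sqrt{\nu_2}+\tfrac16CB^2\sqrt{\kappa_6}\bigr). \label{eq:rs}
\end{equation}
If $\sum_s\gamma_s=0$, then $\|\bar r\|\leq\ell^{-1}\sum_s\|R_s(E)\|=O(B^2)$, so $\zeta=O(B^3)$ in Proposition 1. Finally, Assumptions 2 and 5 give $\Cov(M_s,\sum_tM_t)=\ell_s\ell+\Var(U_s)\geq\ell_s\ell$, while $\sigma_{Ys}\sum_t\sigma_{Yt}=\beta^2\ell_s\ell$. This proves \eqref{eq:free}. \hfill$\square$

\subsection{Proof of Corollary 2}

We may suppose $\lambda>0$. The singular value decomposition of $T$ gives an orthonormal basis $v^1,\ldots,v^{S-1}$ of $\mathcal V$ with $Tv^j=\lambda_j^{1/2}g_j(E)$. Here $\lambda_j\geq\lambda$, and the $g_j$ are orthonormal and orthogonal to $1$ and $E$. Since $\lambda_j^{1/2}g_j'''=\langle v^j,f'''\rangle_w$, Bessel's inequality gives
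\[
\lambda\sum_j\|g_j'''\|^2\leq K^2.
\]
Let $H_k$ be the orthonormal Hermite polynomials, and put $t_k=\sum_j\langle g_j,H_k\rangle^2$. Then $t_0=t_1=0$, $0\leq t_k\leq1$, and $\sum_kt_k=S-1$. Each $g_j$ has a bounded third derivative, so Gaussian integration by parts applies and yields
\[
\sum_j\|g_j'''\|^2=\sum_kk(k-1)(k-2)\,t_k\geq\sum_{k=2}^Sk(k-1)(k-2)=\frac{(S+1)S(S-1)(S-2)}{4}.
\]
The two displays and Proposition 1 give the result. \hfill$\square$

\subsection{Tools for the lower bounds}

\emph{A noise distribution.} Fix $L>0$. Given a signal $z\in[-L/2,L/2]^S$, draw the $M_s\in\{-L,0,L\}$ independently, with
\begin{equation}
P(M_s=\pm L\mid z)=\frac14+\frac{z_s^2\pm Lz_s}{2L^2},\qquad P(M_s=0\mid z)=\frac12-\frac{z_s^2}{L^2}. \label{eq:kernel}
\end{equation}
Each probability is at least $1/8$. The conditional mean is $z_s$ and the conditional variance is $L^2/2$. For each outcome $\mathbf m$, the function $F_{\mathbf m}(z)=P(M=\mathbf m\mid z)$ is a polynomial of degree at most two in each coordinate.

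\stmt{Lemma A.2. Adding an outcome.}
For $j=0,1$, let $(E^j,M)$ have a law under which $E^j$ is bounded with mean zero. Suppose that $M$ has the same finitely supported law $\pi$ in both cases, and that $\pi_0(\mathbf m\mid e)=P(M=\mathbf m\mid E^0=e)$ is bounded away from zero on that support. Suppose also that
\[
\beta_0\Cov(E^0,M_s)=\beta_1\Cov(E^1,M_s)\qquad\text{for all }s.
\]
Then a bounded $Y$ can be added to each law so that $(Y,M)$ has the same distribution in both, and $\Ex[\varepsilon\mid E^j]=\Ex[U_s\mid E^j,\varepsilon]=0$. Here $\varepsilon=Y-\beta_jE^j$ and $U_s=M_s-\Ex[M_s\mid E^j]$.

\medskip\noindent\textbf{Proof.} Put $\tau(\mathbf m)=\beta_1\Ex[E^1\mid M=\mathbf m]-\beta_0\Ex[E^0\mid M=\mathbf m]$. By hypothesis, $\tau$ is orthogonal under $\pi$ to every affine function of $\mathbf m$. Define
\[
k=\frac{\tau(M)\pi(M)}{\pi_0(M\mid E^0)},\qquad g_0=\beta_0E^0+k,\qquad g_1=\beta_1E^1.
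\]
For affine $\varphi$ we have $\Ex[k\varphi(M)\mid E^0]=\sum_{\mathbf m}\pi(\mathbf m)\tau(\mathbf m)\varphi(\mathbf m)=0$. Hence $\Ex[g_j\mid E^j]=\beta_jE^j$ and $\Ex[g_jU_s\mid E^j]=0$ for both $j$. Bayes' rule gives $\Ex[k\mid M]=\tau(M)$, so $\Ex[g_0\mid M=\mathbf m]=\Ex[g_1\mid M=\mathbf m]$.

Choose $L'$ larger than $|g_0|$ and $|g_1|$. Given $(E^j,M)$, let $Y=\pm L'$ with probabilities $(1\pm g_j/L')/2$. The two laws of $(Y,M)$ agree, and $\Ex[Y\mid E^j]=\beta_jE^j$. Also $\Ex[U_s1\{Y=\pm L'\}\mid E^j]=0$, which gives $\Ex[U_s\mid E^j,Y]=0$. Conditioning on $(E^j,Y)$ is the same as conditioning on $(E^j,\varepsilon)$. \hfill$\square$

\medskip
We use the theorem of Richter (1957) in the following form. Given finitely many integrable functions on a probability space and a set of probability one, there is a probability measure with finitely many atoms, all in that set, under which the functions have the same expectations.

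Let $N=2S+1$. Let $\mathcal U\subset\mathbb R^S$ be the $N$-point set consisting of the zero vector, the coordinate vectors $\mathbf e_s$, and their negatives.

\stmt{Lemma A.3. Separated laws with equal moments.}
For $\bar\kappa>105$ there are $h_0\in(0,1]$ and $\kappa_*<\bar\kappa$ with the following property. For every $S\geq3$ there are finitely supported laws $P_u$, $u\in\mathcal U$, with mean zero, variance one, eighth moment $\kappa_*$, and identical moments through order $2S+2$. Their supports are disjoint, and only $P_0$ can have an atom at zero. Distinct points among all their atoms and zero are at least $h=h_0/N$ apart.

\medskip\noindent\textbf{Proof.} Let $Z$ be standard normal, and let $s_t$ be the standard deviation of $\sinh(tZ)$. The eighth moment of $\sinh(tZ)/s_t$ tends to 105 as $t\downarrow0$. Fix $t>0$ for which this moment, $\kappa_*$, is below $\bar\kappa$.

For $j=0,\ldots,N-1$, let $y$ have mass proportional to $e^{-t^2y^2/2}$ on $\mathbb Z+j/N$. For an integer $k$, completing the square and shifting the lattice by $k$ gives
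\[
\Ex[e^{kt^2y}]=e^{k^2t^2/2}=\Ex[e^{ktZ}].
\]
Thus $\sinh(t^2y)/s_t$ has all the moments of $\sinh(tZ)/s_t$, whatever the value of $j$. Since $\sinh'\geq1$, the images of the points of $\mathbb Z/N$ are at least $t^2/(s_tN)$ apart. Zero occurs only for $j=0$. Label the $N$ laws by $\mathcal U$, assigning $j=0$ to $u=0$, and reduce each to finite support by Richter's theorem. Take $h_0=\min(1,t^2/s_t)$. \hfill$\square$

\subsection{Proof of Theorem 2}

Observationally equivalent structures have the same $\beta_{sp}$. The upper bounds therefore follow from Theorem 1. In part (b) we take $B$ small enough that $\rho\geq1/2$ throughout the class and $CB^2\leq1$.

For the lower bounds we build a perturbation that is a function of the latent regressor in one structure and is measurement error in the other. Let $0<\Lambda\leq\sqrt S$. Fix a smooth function $\chi$ supported in $[-1/4,1/4]$ with $\chi(0)=1$. Choose $\epsilon\in(0,1/4]$ such that
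\[
\epsilon\sup|\chi'|<1,\qquad2\epsilon\sup|\chi'''|\leq1,\qquad(\kappa_*^{1/8}+\epsilon)^8\leq\bar\kappa.
\]
With $h$ and the $P_u$ from Lemma A.3, set
\[
\delta=\epsilon\Lambda h^3,\qquad a=\frac{2\delta^2}{NS}.
\]
Then $\delta\leq\epsilon h$ and $a\leq1$. In both structures $V$ is uniform on $\mathcal U$, and the signal is $z=X\mathbf 1+\delta V$ for a scalar $X$. The measurements are drawn from \eqref{eq:kernel}, with one sufficiently large $L$ for both. A bar over a vector denotes the mean of its coordinates. Direct calculation gives
\begin{equation}
\delta^2\Ex[\bar V^2]=\delta^2\Ex[\bar VV_s]=a. \label{eq:a}
\end{equation}

\emph{Step 1. The linear structure.} Let $X\sim P_0$ be independent of $V$. Put $E^0=X$, $\mu_s(x)=x$, and $\beta_0=1+a$. Then $c_s=\ell_s=1$, and the error $U_s=M_s-X$ satisfies $\Ex[U_s\mid X,V,M_{-s}]=\delta V_s$. Reversing the sign of $V_s$ preserves the joint law of $(X,V,M_{-s})$. Hence $\Ex[U_s\mid X,U_{-s}]=0$. The conditional variance given $X$ is the constant $L^2/2+2\delta^2/N$.

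\emph{Step 2. The nonlinear structure.} Let $X\sim P_u$ given $V=u$. Put
\[
E^1=\frac{X+\delta\bar V}{\sqrt{1+a}},\qquad\beta_1=\sqrt{1+a}.
\]
Every $P_u$ has mean zero and variance one. By \eqref{eq:a}, $E^1$ has mean zero and variance one, and $\ell_s=\Cov(E^1,z_s)=\sqrt{1+a}$. Minkowski's inequality gives $\Ex[(E^1)^8]\leq\bar\kappa$.

Each atom $x$ belongs to exactly one law $P_{u(x)}$. Let $y_x=x+\delta\bar u(x)$. Since $|y_x-x|\leq h/12$, these points are more than $h/2$ apart, and those with $u(x)\neq0$ are more than $h/2$ from zero. In particular, $E^1$ determines $(X,V)$. Summing over all atoms, define
\[
\tilde\mu_s(y)=y+\delta\sum_x\bigl(u_s(x)-\bar u(x)\bigr)\,\chi\Bigl(\frac{y-y_x}{h}\Bigr),\qquad\mu_s(e)=\tilde\mu_s\bigl(\sqrt{1+a}\;e\bigr).
\]
The terms of the sum have disjoint supports, and $\tilde\mu_s(y_x)=x+\delta u_s(x)$. Thus $\mu_s(E^1)=z_s$. Given $E^1$, the measurement errors are independent with mean zero and variance $L^2/2$.

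We have $\sum_s\tilde\mu_s(y)=Sy$, so Assumption 5 holds. Each $\tilde\mu_s$ is the identity near zero, so $c_s=\ell_s$ and $\gamma_s=0$. Since $\sum_s(u_s-\bar u)^2\leq1$ on $\mathcal U$, the choice of $\epsilon$ gives $\tilde\mu_s'>0$ and
\begin{equation}
\sum_s\bigl(\mu_s'''/\ell_s\bigr)^2\leq\bigl\{(1+a)\,\delta h^{-3}\sup|\chi'''|\bigr\}^2\leq\Lambda^2. \label{eq:third}
\end{equation}

\emph{Step 3. Observational equivalence.} For fixed $u$, the probability $F_{\mathbf m}(x\mathbf 1+\delta u)$ is a polynomial in $x$ of degree at most $2S$. Its expectations under $P_u$ and $P_0$ are equal. Hence $M$ has the same law in the two structures. Moreover, $\beta_j\Cov(E^j,M_s)=1+a$ for both $j$, and $\pi_0(\mathbf m\mid e)\geq8^{-S}$. Lemma A.2 supplies outcomes for which the structures are observationally equivalent and both satisfy \eqref{eq:oyerr}. Using $N\leq3S$,
\[
1-\frac{\beta_1^2}{\beta_0^2}=\frac{a}{1+a}\geq\frac{\epsilon^2h_0^6\Lambda^2}{N^7S}\geq A_0\Lambda^2S^{-8},\qquad A_0=3^{-7}\epsilon^2h_0^6.
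\]
For part (a), take $\Lambda=K\sqrt S$. Since $w_s=1/S$, inequality \eqref{eq:third} is Assumption 4. For part (b), take $\Lambda=CB^2$. Then \eqref{eq:third} gives \eqref{eq:oycurv}.

\emph{Step 4. Joint mean independence.} For part (c), replace the laws of Lemma A.3 with finitely supported laws that have the standard normal moments through order $2S+2$. Obtain them one at a time from Richter's theorem, each time excluding zero and all earlier atoms. They are separated by some $h\in(0,1/N]$ depending only on $S$. Steps 1 and 2, and the equality of the laws of $M$, are unchanged, with $\kappa_*=105$ and $\Lambda=CB^2$.

In place of Lemma A.2, let $Y\in\{-L',L'\}$, for large $L'$, be independent of $M$ given $(X,V)$. Give it the conditional mean
\[
g_0=X\bigl(1+Na\,1\{V=0\}\bigr)\qquad\text{or}\qquad g_1=X+\delta\bar V
\]
in the respective structures. Then $\Ex[Y\mid E^j]=\beta_jE^j$. In the nonlinear structure all errors are independent given $E^1$, so \eqref{eq:joint} holds. In the linear structure, reversing the sign of $V_s$ preserves the law of $(X,V,M_{-s},Y)$, which again gives \eqref{eq:joint}.

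It remains to show that $\Ex[g_jF(z)]$ does not depend on $j$, for each $F=F_{\mathbf m}$. Given $V$, the integrands are polynomials in $X$ of degree at most $2S+1$. We may therefore compute both as if $X$ were standard normal and independent of $V$. Because $F$ is quadratic in each coordinate,
\begin{align*}
\Ex[\delta\bar VF(z)]
&=\frac{\delta}{NS}\sum_s\Ex\bigl[F(X\mathbf 1+\delta\mathbf e_s)-F(X\mathbf 1-\delta\mathbf e_s)\bigr]
=a\,\Ex\Bigl[\sum_s\partial_sF(X\mathbf 1)\Bigr]\\
&=a\,\Ex[XF(X\mathbf 1)]=\Ex\bigl[NaX1\{V=0\}F(z)\bigr].
\end{align*}
The third equality is Gaussian integration by parts. Adding $\Ex[XF(z)]$ to both sides proves the claim. The structures are thus observationally equivalent, and $a/(1+a)\geq\epsilon^2h^6C^2B^4/(NS)$. \hfill$\square$

\subsection{Proof of Theorem 3}

\emph{Part (a).} By \eqref{eq:cov}, the signs agree and
\[
\beta^2/\beta_{pair}^2=1+\max_{s<t}\langle r_s,r_t\rangle.
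\]
The upper bound follows from \eqref{eq:rs} and the Cauchy--Schwarz inequality. For the lower bound, write $r_s=b_sp_2(E)+e_s$, with $e_s$ orthogonal to all quadratics in $E$. Then
\[
\|e_s\|\leq\|R_s(E)\|/\ell_s\leq CB^2\sqrt{\kappa_6}/(6\rho).
\]
Among any three real numbers, two have a nonnegative product. For a pair with $b_sb_t\geq0$ we get $\langle r_s,r_t\rangle\geq-\|e_s\|\|e_t\|$, as required. Taking square roots and using $\rho=1+O(B)$ gives the expansion.

\emph{Part (b).} Let $E^1$ have the given law, and let every source have measurement function $\mu(x)=x+\frac12B(x^2-1)$. For small $B$, this function is increasing on a bounded interval containing the support. Put
\[
\beta_0=\Cov(E^1,\mu(E^1))=1+\tfrac12B\kappa_3,\qquad\beta_1=\|\mu(E^1)\|=\bigl(\beta_0^2+\tfrac14B^2\nu_2\bigr)^{1/2}.
\]
Draw $M$ from \eqref{eq:kernel} with $z=\mu(E^1)\mathbf 1$. The same measurements are linear in the standardized variable $E^0=\mu(E^1)/\beta_1$, with slope $\beta_1$. In both descriptions the measurement errors are conditionally independent and homoskedastic, and \eqref{eq:oycurv} holds. Also $\beta_j\Cov(E^j,M_s)=\beta_0\beta_1$ for both $j$. Lemma A.2 completes the two structures, and $\beta_1/\beta_0=1+\frac18B^2\nu_2+O(B^3)$.

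\emph{Part (c).} Rescaling a source by a positive constant does not change $\beta_{prod}$. We may thus take $c_s=1$ and, after centering, $\Ex[\mu_s(E)]=0$. Let $\phi$ and $\psi$ be the centered versions of $(\mu_1,\mu_1\mu_2)'$ and $(\mu_3,\mu_3\mu_4)'$, evaluated at $E$.

All the $M_s$ have finite fourth moments, and no source appears twice in any product that enters $\beta_{prod}$. By \eqref{eq:joint}, the factors $M_s$ can be replaced with $\mu_s(E)$ one at a time. The factor $Y$ can then be replaced with $\beta E$. With $H=\Ex[\phi\psi']$, the expression under the square root in $\beta_{prod}$ is therefore
\[
\beta^2\,\Ex[E\psi']\,H^{-1}\,\Ex[\phi E].
\]
Since $\kappa_{12}<\infty$, we have $\mu_s(E)=E+\frac12\gamma_s(E^2-1)+O(B^2)$ in $L^4$. Both $\phi$ and $\psi$ are thus $(E,E^2-1)'+O(B)$ in $L^2$. It follows that $\det H=\nu_2+O(B)$, so $H^{-1}$ is bounded for small $B$. It also follows that
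\[
e=E-\phi_1+\tfrac12\gamma_1\phi_2\qquad\text{and}\qquad\tilde e=E-\psi_1+\tfrac12\gamma_3\psi_2
\]
are $O(B^2)$ in $L^2$. Consider the bounded bilinear form
\[
\Gamma(g,\tilde g)=\Ex[g\tilde g]-\Ex[g\psi']\,H^{-1}\,\Ex[\phi\tilde g].
\]
It vanishes when $g$ lies in the span of $\phi$, and also when $\tilde g$ lies in the span of $\psi$. Hence $\Gamma(E,E)=\Gamma(e,\tilde e)=O(B^4)$. The expression under the square root equals $\beta^2\{1-\Gamma(E,E)\}$, which proves the claim. \hfill$\square$

\subsection{Proof of Theorem 4}

The products of centered variables have uniformly bounded third absolute moments and standard deviations at least $\eta$. The Berry--Esseen theorem therefore applies to their averages uniformly over $\mathcal P_n$. Estimating the means changes each $\hat\sigma_j$ by $O_p(n^{-1})$. The sixth-moment bound makes all products of at most four centered variables uniformly integrable, so $\hat\omega_j$ is uniformly consistent. Each $\sqrt n(\hat\sigma_j-\sigma_j)/\hat\omega_j$ is thus uniformly asymptotically standard normal.

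Let $\lambda'=\min(\lambda,\bar\Delta)$ and $\theta=(1-\lambda')/(1-\lambda)$. Since $\lambda\leq\Delta\leq\bar\Delta+\xi_n$ and $\bar\Delta<1$, we have $\theta=1+o(n^{-1/2})$ uniformly. Form $\sigma'$ from $\sigma$ by multiplying every $\sigma_{st}$ by $\theta$. This vector is admissible and differs from $\sigma$ by $o(n^{-1/2})$. By Proposition 1,
\[
\beta_{sp}(\sigma')\sqrt{1-\lambda'}=\beta_{sp}\sqrt{(1-\lambda')/\theta}=\beta.
\]
Bonferroni's inequality shows that $\sigma'$ lies in the box defining $C_n$ with probability at least $1-\alpha-o(1)$, uniformly. This proves coverage.

For the diameter, let $\sigma'$ be any admissible vector with $\max_j|\sigma'_j-\sigma_j|\leq\xi\leq\eta/2$. Write $\sigma'_{Ys}=b_s\ell_s$. The $b_s$ have a common sign, and $|b_s-\beta|\leq\xi/\eta$. At $\sigma'$, the numerator of $Q(v)$ lies between $\min_sb_s^2$ and $\max_sb_s^2$ times $\sum_{s<t}\ell_s\ell_t(v_s-v_t)^2$. The denominator lies within a factor $1\pm\xi/\eta$ of its value at $\sigma$. The calculation in Section A.1 then gives
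\[
\beta_{sp}(\sigma')=\frac{\beta+O(\xi)}{\sqrt{1-\lambda}}=\beta_{sp}+O(\xi).
\]
The constants are uniform because $\beta^2\leq\Var(Y)$ is bounded and $1-\lambda$ is bounded away from zero for large $n$. Every point of the box is within $O_p(n^{-1/2})$ of $\sigma$, and $1-\sqrt{1-\bar\Delta}\leq\bar\Delta$. The diameter bound follows. \hfill$\square$

\end{document}
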